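# A Complexity Dichotomy for the Optimal Assembly Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a monotone system consists of a fixed number of series modules, a most reliable assembly of given components can be found in polynomial time. We prove a converse. Fix a system in which some minimal path has at least two modules, and draw the modules from a class that is closed under fixing positions as operative or inoperative. If the members of the class consist of boundedly many series blocks, the assembly problem is polynomial. For every other class it is NP-hard, the number of component types being part of the input. For a single component type, we prove the NP-completeness that Hwang conjectured in 1989 for two-stage $k$-out-of-$n$ systems, with the module size as part of the input. We also obtain a single-type dichotomy for series–parallel modules, with hardness for at most four modules.

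## 1. Introduction

Consider a system of $p$ modules $M_1,\dots,M_p$, whose state is a nondecreasing Boolean function $J$ of the module states. We call $J$ the *performance function*. Each module has a finite set of *positions* and a *structure*. The structure is a family of sets of positions, called *cuts*, that is closed under taking supersets. A module is inoperative exactly when its inoperative positions form a cut. In a *series* module every nonempty set is a cut. A *$k$-out-of-$n$* module is operative when at least $k$ of its $n$ positions are.

Every position has a *type*, and there are as many components of each type as there are positions of that type. Components are operative independently, with given probabilities called their *reliabilities*. An *assembly* $\pi$ places the components in the positions, one to a position, respecting types. If $r_i(\pi)$ is the resulting probability that $M_i$ is operative, the *system reliability* is

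$$R(\pi)=\sum_{s\in\{0,1\}^p}J(s)\prod_{i=1}^p r_i(\pi)^{s_i}\,[1-r_i(\pi)]^{1-s_i}. \tag{1.1}$$

The *optimal assembly problem* asks for an assembly that maximizes (1.1).

The problem goes back to Derman, Lieberman and Ross [2]; see also [3, 4, 13]. Hwang and Rothblum [10] solved it for series modules, with arbitrary $J$ and any number of types. They later gave a polyhedral proof that also handles bounds on the module sizes [11]. For fixed $p$ their solution takes polynomial time.

Much less is known about other modules. Malon [13] asked when greedy assembly is optimal, a question that concerns one rule rather than all algorithms. Hwang [9] studied *two-stage* systems, in which $J$ is an $l$-out-of-$m$ function, the modules are $k$-out-of-$n_i$ structures, and there is one type. He solved the cases of a parallel first stage and of a series second stage. He conjectured that all other cases are NP-complete, and proved this for a parallel second stage. We know of no later proof of the conjecture.

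In this paper we determine how far the tractability of series modules extends. Let the modules come from a class that is closed under fixing positions as operative or inoperative. If its members consist of boundedly many series blocks, the result of [10] applies to the blocks. We show that for every other class the problem is NP-hard (Theorem 5.4). This holds for each fixed $J$ having a minimal path with at least two modules, so it already holds for two modules in series. As in [11], the number of types is part of the input. Unless P = NP, the method of Hwang and Rothblum therefore covers every tractable class for these $J$.

With a single type we prove two further results. The first is Hwang's conjecture, for each fixed first stage with $l\geqslant2$ and identical non-series modules whose size is part of the input (Theorem 6.1). The second is a dichotomy for a range of classes that includes all closed classes of series–parallel modules. Its hardness part uses one of two particular performance functions (Theorem 6.3).

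The main combinatorial step is a list of the structures that must occur in a class with unboundedly many series blocks. Its closest antecedents are the Ramsey-type theorems on unavoidable submatrices [1, 7] and Lozin's list of the minimal graph classes of unbounded neighborhood diversity [12]. The patterns of those papers reappear here. Cuts of more than two positions add an infinite sequence of further families.

Section 2 defines the problem for a class of structures and treats the tractable case. Section 3 collects preliminaries, and Section 4 finds the unavoidable structures. The multi-type and single-type problems are analyzed in Sections 5 and 6, respectively. Section 7 discusses the assumptions and what remains open.

## 2. The Assembly Problem with Bounded Series Number

Let $\varphi$ be a structure on a set $E$, and let $F,G\subseteq E$ be disjoint. *Failing* $F$ and making $G$ *perfect* gives a structure on $E\setminus(F\cup G)$, in which $S$ is a cut when $S\cup F$ is a cut of $\varphi$. Such a structure is a *minor* of $\varphi$. A class $\mathcal M$ is *minor-closed* if it contains every structure isomorphic to a minor of one of its members. This closure is natural for assembly, since a position can be given a type of its own and a component of reliability 0 or 1.

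We write $S+a$ for $S\cup\{a\}$. Positions $a$ and $b$ are *in series* if, for every $S\subseteq E$,

$$S+a\text{ is a cut}\iff S+b\text{ is a cut}. \tag{2.1}$$

This is an equivalence relation. Its classes are the *series blocks* of $\varphi$, and their number is the *series number* $\sigma(\varphi)$. Applying (2.1) with $a\in S$ shows that whether $S$ is a cut depends only on which blocks it meets.

For fixed $J$ and $\mathcal M$, let $\mathrm{OA}(J,\mathcal M)$ be the optimal assembly problem with modules from $\mathcal M$. The input lists the minimal cuts of each module, the types of the positions, and the reliabilities, which are rational. The decision version asks whether some assembly has $R(\pi)\geqslant\tau$ for a given rational $\tau$.

An assembly of series modules is *monotone* if the modules can be ordered so that each in turn receives the most reliable remaining components of every type. The next result is from [10]; see also [11, Theorem 4.4].

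PROPOSITION 2.1. *If all modules are series modules and all reliabilities are positive, then for every monotone $J$ some monotone assembly is optimal.*

By continuity, the conclusion also holds when some reliabilities are zero.

COROLLARY 2.2. *If $\sigma$ is bounded on $\mathcal M$, then $\mathrm{OA}(J,\mathcal M)$ is solvable in polynomial time for every fixed $J$.*

*Proof.* Let $\sigma\leqslant q$ on $\mathcal M$. Positions $a$ and $b$ are in series exactly when replacing either one by the other in any minimal cut gives a cut. Hence the blocks can be found in polynomial time. The system is a monotone system of at most $pq$ series modules, namely the blocks. By Proposition 2.1 it suffices to evaluate at most $(pq)!$ assemblies. □

## 3. Preliminaries

We use the theorems of Ramsey [14] and of Erdős and Rado [5], and two classical hardness results [6].

PROPOSITION 3.1. *Fix positive integers $\rho$, $c$ and $N$.*

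(i) *If the $\rho$-subsets of a sufficiently large set are divided into $c$ classes, then some $N$-subset has all its $\rho$-subsets in one class.*

(ii) *Every sufficiently large family of sets of size at most $\rho$ has $N$ members whose pairwise intersections are all equal.*

PROPOSITION 3.2. *The following problems are NP-complete.*

(i) Partition: *given positive integers $a_1,\dots,a_N$ with sum $2h$, decide whether some of them sum to $h$.*

(ii) Three-Dimensional Matching: *given disjoint sets $W_1,W_2,W_3$ and triples in $W_1\times W_2\times W_3$, with each element in one, two or three triples, decide whether some of the triples cover every element exactly once.*

In our reductions each reliability is a polynomial in a small parameter $\varepsilon$, so that $R(\pi)=\sum_d c_d(\pi)\varepsilon^d$. An assembly *meets the target* $(\tau_0,\dots,\tau_D)$ if $(c_0(\pi),\dots,c_D(\pi))$ is lexicographically at least $(\tau_0,\dots,\tau_D)$.

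LEMMA 3.3. *Suppose that the reliabilities of $n$ components are polynomials in $\varepsilon$, given by the full lists of their coefficients, which lie in $\frac12\mathbb Z$. Suppose that they take values in $[0,1]$ for $0\leqslant\varepsilon\leqslant\varepsilon_0$, where $\varepsilon_0>0$ is a given rational. For a target with entries in $2^{-n}\mathbb Z$, one can compute in polynomial time rationals $\varepsilon\in(0,\varepsilon_0]$ and $\tau$ such that $R(\pi)\geqslant\tau$ exactly when $\pi$ meets the target.*

*Proof.* Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients of a polynomial, and let $r_1,\dots,r_n$ be the component reliabilities. Expanding over the component states shows that $c_d(\pi)\in2^{-n}\mathbb Z$ and $\|R(\pi)\|\leqslant\prod_j(\|r_j\|+\|1-r_j\|)$. Put

$$\tau=\sum_{d\leqslant D}\tau_d\varepsilon^d-2^{-n-1}\varepsilon^D,\qquad \Omega=\prod_j(\|r_j\|+\|1-r_j\|)+\sum_d|\tau_d|+1.$$

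The polynomial $R(\pi)-\tau$ has coefficients in $2^{-n-1}\mathbb Z$ and norm at most $\Omega$, and its coefficient of $\varepsilon^D$ is nonzero. Its lowest nonzero coefficient is positive exactly when $\pi$ meets the target. That coefficient determines the sign at $\varepsilon=\min\{\varepsilon_0,2^{-n-2}/\Omega\}$. □

Replacing each $r_j$ by $(1-2\varepsilon^{D+1})r_j+\varepsilon^{D+1}$ leaves $c_0,\dots,c_D$ unchanged. So all our hardness results also hold with reliabilities strictly between 0 and 1.

We shall also use the following consequence of inclusion–exclusion. If all minimal cuts of a system have size $r$ and position $v$ fails with probability $\varepsilon q_v$, then

$$R=1-\varepsilon^r\sum_{C}\prod_{v\in C}q_v+O(\varepsilon^{r+1}), \tag{3.1}$$

where $C$ ranges over the minimal cuts.

## 4. Unavoidable Minors

Write $[n]=\{1,\dots,n\}$. For $n\geqslant2$, define the following structures by their minimal cuts.

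- $P_n$, the parallel structure, has $n$ positions, which together form the only cut.
- $K_n$, the $(n-1)$-out-of-$n$ structure, has $n$ positions, and every pair is a minimal cut.
- $D_n$ has positions $x_i,y_i$ for $i\in[n]$, and minimal cuts $\{x_i,y_i\}$.
- $H_n$ has the same positions, and minimal cuts $\{x_i,y_j\}$ for $i\leqslant j$.
- $C_n^r$, for $r\geqslant2$, has positions $[n]\times[r]$. Its minimal cuts are the sets $\{(i_1,1),\dots,(i_r,r)\}$ with $i_1,\dots,i_r$ not all equal.

We call $(i,c)$ a point of *color* $c$ in *column* $i$, and write $\operatorname{col}S$ for the set of colors that occur in $S$. The *status* of a set is 1 if it is a cut and 0 otherwise. The first step extracts a homogeneous structure, by the standard device of indiscernible sequences.

LEMMA 4.1. *Let $\mathcal M$ be minor-closed, with $\sigma$ unbounded and with all minimal cuts of size at most $\rho$. Then for some $w$ one can designate finite subsets of $\mathbb Q\times[w]$ as cuts so that:*

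(i) *for every finite $X\subset\mathbb Q\times[w]$, the cuts contained in $X$ form a structure in $\mathcal M$;*

(ii) *the status of a set is unchanged by an order-preserving relabeling of its columns;*

(iii) *some two sets with the same colors have different statuses.*

*Proof.* Take $\varphi\in\mathcal M$ with a set $E_1$ of $2^L$ positions, no two of which are in series. For $i=1,\dots,L$ proceed as follows.

Choose $a,b\in E_i$ and a set $S_i$ such that $S_i+a$ is a cut and $S_i+b$ is not. Any minimal cut inside $S_i+a$ contains $a$, so we may take $|S_i|<\rho$. Split $E_i$ into two nonempty parts according to the status of $S_i+e$, for $e\in E_i$. Let $E_{i+1}$ be a part of at least half the size, and choose $e_i$ in the other part. The $e_i$ are distinct, and

$$S_i+e_i\ \text{ and }\ S_i+e_j\ \text{ have different statuses whenever } i<j. \tag{4.1}$$

The sets $Z_i=S_i+e_i$ have size at most $\rho$, and no set occurs more than $\rho$ times among them. For large $L$, Proposition 3.1(ii) gives a long subsequence in which the $Z_i$ have equal size and all their pairwise intersections equal one set $F$. Discard the at most $\rho$ indices with $e_i\in F$.

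Fail $F$, and make all positions outside the remaining $Z_i$ perfect. Label $Z_i\setminus F$ as the column $\{i\}\times[w]$, with $e_i=(i,1)$; here $1\leqslant w\leqslant\rho$. Since $F\subseteq S_i$, (4.1) gives, for any two columns $i<j$, two sets within these columns that have all $w$ colors and different statuses.

Classify each set of $\rho$ columns by the structure it induces on $[\rho]\times[w]$ under order-preserving relabeling. Given $N$, Proposition 3.1(i) provides $N+\rho$ columns on which this classification is constant, if $L$ is large enough. Keep the first $N$ of them.

The columns of any set of at most $\rho$ points can be completed to exactly $\rho$ columns by using the discarded last ones. Hence (ii) holds for such sets. It then holds for all sets, because every cut contains a cut of size at most $\rho$.

For every $N$ we thus have a structure in $\mathcal M$ on $[N]\times[w]$ that satisfies (ii) and (iii). For $N\geqslant\rho$ it is determined by $w$ and by its first $\rho$ columns. One of these finitely many possibilities occurs for infinitely many $N$. The corresponding structures consistently assign a status to every finite subset of $\mathbb Q\times[w]$. □

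THEOREM 4.2. *The series number is unbounded on a minor-closed class $\mathcal M$ if and only if $\mathcal M$ contains all members of one of the families $\{P_n\}$, $\{K_n\}$, $\{D_n\}$, $\{H_n\}$, or $\{C_n^r\}$ for some fixed $r\geqslant2$.*

*Proof.* Each listed structure has series number at least $n$, which proves sufficiency.

For necessity, note that a minimal cut of size at least $n$ yields $P_n$ as a minor. We may therefore assume that minimal cuts have bounded size, and work in the structure of Lemma 4.1.

Call a set *spread* if its points lie in distinct columns. Its *word* lists their colors from left to right, and this word determines its status. Below, $\alpha$ and $\beta$ denote possibly empty words. To *surround* an open interval by $\alpha$ and $\beta$ means to fail a spread set with word $\alpha$ on its left and one with word $\beta$ on its right.

*Step 1.* Suppose that $\alpha cc\beta$ is a cut and $\alpha c\beta$ is not. Surround an interval by $\alpha$ and $\beta$, and keep $n$ points of color $c$ inside it. This gives the minor $K_n$, for every $n$. So we may assume that doubling a letter never changes the status of a word.

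*Step 2.* Suppose that $\alpha xy\beta$ is a cut and $\alpha yx\beta$ is not. Surround an interval by $\alpha$ and $\beta$. Inside it keep points $x_1,y_1,\dots,x_n,y_n$, of colors $x$ and $y$ alternately, in strictly increasing columns.

A set of these points that contains $x_i$ and $y_j$ with $i\leqslant j$ is a cut of the minor. Any other set has a word $y^ax^b$. By Step 1, $\alpha y^{a+1}x^{b+1}\beta$ is not a cut, so such a set is not a cut of the minor. This gives $H_n$, for every $n$.

We may therefore also assume that transposing adjacent letters never changes the status. The status of a spread set $S$ is then $f(\operatorname{col}S)$, for a nondecreasing set function $f$.

*Step 3.* Call a finite set $S$ *anomalous* if its status differs from $f(\operatorname{col}S)$. Anomalous sets exist, by Lemma 4.1(iii). Let $r$ be the least integer such that some anomalous set has at most $r$ points in each column; then $r\geqslant2$. Among such sets, choose $S$ with the fewest columns containing exactly $r$ points.

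Let $\{t\}\times A$ be the part of $S$ in one of these columns, and let $F$ be the rest of $S$. Let $I$ be an open interval around $t$ that contains no column of $F$. Call the sets $\{s\}\times A$, for $s\in I$, *full columns*. The union of $F$ with any one full column has the status of $S$. By the choice of $S$, for finite $T\subset I\times A$,

$$F\cup T\text{ has status }f(\operatorname{col}F\cup\operatorname{col}T)\quad\text{if $T$ contains no full column.} \tag{4.2}$$

*Case I: $S$ is a cut.* Then $f(\operatorname{col}F\cup A)=0$. By (4.2), $F\cup T$ is a cut exactly when $T$ contains a full column. Take $n$ full columns, fail $F$, and fail all their points except those of two chosen colors. The resulting minor is $D_n$.

*Case II: $S$ is not a cut.* Then $f(\operatorname{col}F\cup A)=1$. We distinguish three kinds of sets $T$.

- If $T$ misses a color of $A$, then by (4.2) the set $F\cup T$ has the same status as $F\cup(\{t\}\times\operatorname{col}T)$. The latter is a subset of $S$, so it is not a cut.
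- If $T$ is a single full column, then $F\cup T$ is not a cut.
- Otherwise $T$ has all the colors of $A$ and meets two columns. It then has two points that differ in both color and column. Extend them to a subset $T'\subseteq T$ with one point of each color. By (4.2), $F\cup T'$ is a cut.

Thus failing $F$ and keeping $n$ full columns gives $C_n^r$. □

## 5. The Multi-Type Problem

We now show that each family of Theorem 4.2 gives a hard problem for two modules in series. The final appeal to Lemma 3.3 is understood in every reduction.

LEMMA 5.1. *The assembly problem is NP-hard for two copies of $P_n$ in series, and for two copies of $K_n$ in series, even with two components of each type.*

*Proof.* Given an instance of Partition, take $n=N$, and give type $j$ one position in each module.

For $P_n$, let the two components of type $j$ have reliabilities $\varepsilon a_j$ and 0. Let $A_i$ be the sum of the $a_j$ placed in module $i$. Then $R=\varepsilon^2A_1A_2+O(\varepsilon^3)$.

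For $K_n$, let $\varepsilon a_j$ and 0 be their failure probabilities instead. By (3.1), $R=1-\frac12\varepsilon^2(A_1^2+A_2^2-\sum_ja_j^2)+O(\varepsilon^3)$.

In both cases take as target the first three coefficients that correspond to $A_1=A_2=h$. It is met only when $A_1=A_2=h$. □

LEMMA 5.2. *The assembly problem is NP-hard for a single module $D_n$, and for a single module $C_n^r$ with $r$ fixed, even with at most three components of each type.*

*Proof.* Take an instance of Three-Dimensional Matching. Index the columns by the $n$ pairs $(\theta,e)$, where $\theta$ is a triple and $e$ is one of its elements. In $D_n$, column $i$ consists of $x_i$ and $y_i$. The first position of column $(\theta,e)$ has type $\theta$, and the second has type $e$.

Components carry labels. Put $1^+=2$, $2^+=3$ and $3^+=1$. The components of type $\theta$ have labels $1,2,3$. For $e\in W_c$, one component of type $e$ has label $c$ and the others have label $c^+$. Let $\xi_i$ and $\eta_i$ be the labels placed in the first two positions of column $i$.

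Suppose that $\xi_i=\eta_i$ for all $i$. Each triple then uses label $c$ or $c^+$ at its element of $W_c$, and its three labels are distinct. So they are $(1,2,3)$ or $(2,3,1)$. The triples of the first kind cover every element exactly once. Conversely, such a cover gives an assembly with $\xi_i=\eta_i$ for all $i$. Hence a cover exists exactly when some assembly attains equality in

$$\sum_i\xi_i\eta_i\leqslant\tfrac12\sum_i(\xi_i^2+\eta_i^2). \tag{5.1}$$

The right-hand side of (5.1), and the sums $\sum\xi_i$ and $\sum\eta_i$, do not depend on the assembly.

For $D_n$, use the failure probabilities $\varepsilon\xi_i$ and $\varepsilon(4-\eta_i)$. By (3.1),

$$R=1-\varepsilon^2\Big(4\sum\xi_i-\sum\xi_i\eta_i\Big)+O(\varepsilon^3).$$

For $C_n^r$, use $\varepsilon\xi_i$ and $\varepsilon\eta_i$. Give every other position its own type and failure probability $\varepsilon$. Then

$$R=1-\varepsilon^r\Big(n^{r-2}\sum\xi_i\sum\eta_i-\sum\xi_i\eta_i\Big)+O(\varepsilon^{r+1}).$$

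In both cases the target corresponds to equality in (5.1). □

The family $\{H_n\}$ needs more work. Its nested cuts let a position interact only with an initial segment of the others, so we cannot couple two choices in isolation. We instead arrange that the effects of earlier choices cancel between the two modules.

LEMMA 5.3. *The assembly problem is NP-hard for two copies of $H_n$ in series, even with at most two components of each type.*

*Proof.* Take an instance of Partition.

*The modules.* Define a bipartite graph with sides

$$U=\{u_i,u_i':1\leqslant i\leqslant N\}\cup\{g_i:1\leqslant i\leqslant N+3\},$$

$$V=\{v_i,v_i':0\leqslant i\leqslant N\}\cup\{w_i:1\leqslant i\leqslant N\}.$$

List the vertices in the order

$$u_1,u_1',w_1,\ \dots,\ u_N,u_N',w_N,\ \ g_{N+3},g_{N+2},\ \ g_{N+1},v_N,v_N',\ \dots,\ g_1,v_0,v_0',$$

and join each vertex of $U$ to the vertices of $V$ that follow it. Thus:

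- every $u_i$ and $u_i'$ is joined to every $v_j$ and $v_j'$;
- $w_i$ is joined to $u_j$ and $u_j'$ for $j\leqslant i$;
- $g_i$ is joined to $v_j$ and $v_j'$ for $j<i$.

For $1\leqslant i\leqslant N$,

$$\deg u_i=\deg u_i'=\deg v_i=3N+3-i,\qquad \deg g_i=\deg w_i=2i. \tag{5.2}$$

Identify the $k$th vertex of the list with $x_k$ if it is in $U$, and with $y_k$ otherwise. The edges are then the minimal cuts of a minor of $H_n$, where $n$ is the length of the list. Give the unused positions perfect components of their own types. We use two copies of this module, distinguished by superscripts.

*The components.* Put $L=4^{N+2}$ and

$$\alpha_i=La_i,\quad \beta_i=4^i,\quad \gamma_i=\alpha_i+2\beta_i,\quad W=\sum_i(\alpha_i+\beta_i+\gamma_i),\quad \omega_i=W^{N+2-i}.$$

A component with *deviation* $d$ fails with probability $\varepsilon(3\omega_1+d)$. For each $i\in[N]$ there are five types, with two positions and two components each.

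| Positions | Deviations |
|---|---|
| $u_i^1,\ v_i^2$ | $\pm\alpha_i$ |
| $u_i'^{\,1},\ u_i'^{\,2}$ | $\pm\beta_i$ |
| $v_i^1,\ u_i^2$ | $\pm\gamma_i$ |
| $w_i^1,\ g_i^1$ | $\pm3\omega_i$ |
| $w_i^2,\ g_i^2$ | $\pm\omega_i$ |

Every other vertex has its own type and deviation 0. All these numbers have polynomial length.

*The objective.* Expand the sum in (3.1). By (5.2), the terms that are linear in the deviations cancel. So maximizing the coefficient of $\varepsilon^2$ means minimizing $\sum d_ad_b$ over the edges $ab$ of the two modules.

Let $\xi_i,\eta_i,\zeta_i\in\{\pm1\}$ be the signs of the deviations at $u_i^1,u_i'^{\,1},v_i^1$. Put

$$X_i=\sum_{j\leqslant i}\alpha_j\xi_j,\qquad Y_i=\sum_{j\leqslant i}\beta_j\eta_j,\qquad Z_i=\sum_{j\leqslant i}\gamma_j\zeta_j.$$

With the best placement of the last two types for each $i$, the sum over the edges equals $G-\sum_i\omega_iT_i$, where

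$$G=(X_N+Y_N)Z_N+(Z_N+Y_N)X_N,$$

$$T_i=3\,|X_i+Y_i-Z_{i-1}|+|Z_i+Y_i-X_{i-1}|.$$

Note that $|G|\leqslant W^2$ and $0\leqslant T_i\leqslant4W$. Put $T_i^*=3\alpha_i+\gamma_i+4\beta_i$ and

$$\Delta=G+\sum_i\omega_i(T_i^*-T_i).$$

Since $\Delta$ differs from the sum over the edges by a known constant, it suffices to show that $\min\Delta\leqslant L^2$ exactly when the Partition instance is solvable.

*The three signs agree.* Call an index $i$ *aligned* if $\xi_i=\eta_i=\zeta_i$. Suppose that all $j<i$ are aligned, and write $b=Y_{i-1}$. Then $Z_{i-1}=X_{i-1}+2b$ and $6|b|\leqslant2\beta_i-8$. Also $\gamma_i\geqslant\alpha_i\geqslant\beta_i+3|b|$. Therefore

$$\begin{aligned}T_i&=3\,|\alpha_i\xi_i+\beta_i\eta_i-b|+|\gamma_i\zeta_i+\beta_i\eta_i+3b|\\&=3\alpha_i+\gamma_i+\beta_i(3\xi_i\eta_i+\eta_i\zeta_i)+3b(\zeta_i-\xi_i).\end{aligned}$$

There are three possibilities:

- if $i$ is aligned, then $T_i=T_i^*$;
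- if $\xi_i=\zeta_i\ne\eta_i$, then $T_i=T_i^*-8\beta_i$;
- if $\xi_i\ne\zeta_i$, then $T_i\leqslant T_i^*-2\beta_i+6|b|\leqslant T_i^*-8$.

Consequently, if $i$ is the first index that is not aligned,

$$\Delta\geqslant-W^2+8\omega_i-4W\sum_{j>i}\omega_j\geqslant-W^2+3\omega_i\geqslant2W^2>L^2.$$

*Conclusion.* If all indices are aligned, then $Z_N=X_N+2Y_N$, and so

$$\Delta=G=2X_N^2+6X_NY_N+2Y_N^2.$$

Here $X_N=L\sum_ia_i\xi_i$ and $|Y_N|<L/12$. If $\sum_ia_i\xi_i=0$, then $\Delta<L^2$. Otherwise $|X_N|\geqslant L$, and $\Delta\geqslant\frac32L^2$. □

A *minimal path* of $J$ is a minimal set of modules whose operation makes the system operative.

THEOREM 5.4. *Let $\mathcal M$ be a minor-closed class of structures. Let $J$ be a fixed monotone performance function that has a minimal path with at least two modules.*

(i) *If the series number is bounded on $\mathcal M$, then $\mathrm{OA}(J,\mathcal M)$ is solvable in polynomial time.*

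(ii) *Otherwise $\mathrm{OA}(J,\mathcal M)$ is NP-hard, even with at most three components of each type.*

*Proof.* Part (i) is Corollary 2.2.

For (ii), Theorem 4.2 shows that $\mathcal M$ contains one of the listed families. Their lists of minimal cuts have size polynomial in $n$. The class also contains the one-position series structure, which is a minor of each of them.

Choose two modules of a minimal path. Let each of the other modules consist of one component of its own type, with reliability 1 if the module is in the path and 0 otherwise. By minimality of the path, the system is now the series connection of the two chosen modules. Lemmas 5.1–5.3 complete the proof. When Lemma 5.2 is used, the second chosen module is a single perfect component. □

## 6. The Single-Type Problem

In this section all components have the same type. The assignment of components to modules can then no longer be prescribed, and it has to be forced by the objective.

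We begin with Hwang's conjecture. The modules are specified here by the numbers $k$ and $n$. We let $k$ depend on $n$, which covers fixed $k$, fixed $n-k$ and majority modules. The excluded cases $l=1$ and $k=n$ are those solved in [9].

THEOREM 6.1. *Fix integers $2\leqslant l\leqslant m$. Fix also a function $k(n)$, computable in time polynomial in $n$, with $1\leqslant k(n)<n$ for all large $n$. Given $mn$ components of one type and a rational $\tau$, it is NP-complete to decide whether they can be assembled into an $l$-out-of-$m$ system of $k(n)$-out-of-$n$ modules with reliability at least $\tau$.*

*Proof.* The reliability of a given assembly can be computed exactly by convolution, so the problem is in NP.

Take an instance of Partition with $N_0$ numbers and sum $2h$. Put $\nu=N_0+m$, $n=2\nu$ and $k=k(n)$. We may assume that $N_0$ is large enough to have $1\leqslant k<n$.

Let $s=m$ if $k=1$, and $s=l$ otherwise. Append $s-2$ copies of $h$, obtaining numbers $a_1,\dots,a_N$ with $N\leqslant\nu$. These can be divided into $s$ parts of sum $h$ exactly when the original instance is solvable.

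In each case below, every $a_j$ is attached to one component, and $A_i$ is the sum of the $a_j$ placed in module $i$. All components that are not mentioned have reliability 0.

*Case I: $k=1$.* Use components of reliabilities $\varepsilon a_1,\dots,\varepsilon a_N$. Since $N\leqslant n$, they can be distributed among the modules arbitrarily. We have

$$R=\varepsilon^le_l(A_1,\dots,A_m)+O(\varepsilon^{l+1}),$$

where $e_l$ is the elementary symmetric polynomial. By Maclaurin's inequality [8], $e_l(A_1,\dots,A_m)\leqslant\binom mlh^l$, with equality exactly when every $A_i=h$. This bound gives the target.

*Case II: $k\geqslant\nu$.* Use $l(k+1)$ *live* components. Of these, $N$ have failure probabilities $\varepsilon(1+a_j)$, and the rest have failure probability $\varepsilon$.

Since $k>l$, at most $l$ modules can receive $k$ or more live components. We have $c_0=1$ when $l$ modules do, and $c_0=0$ otherwise. In the former case the system is the series connection of those $l$ modules. If one of them has exactly $k$ live components, then $c_1<0$. Otherwise each has exactly $k+1$, and (3.1) gives $c_1=0$ and

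$$c_2=\text{const}-\tfrac12\sum_i(k+1+A_i)^2,$$

where the sum is over those $l$ modules.

Since $N\leqslant k+1$, every division of the $a_j$ among them is feasible. The target is $(1,0,c_2^*)$, where $c_2^*$ is the value at $A_i=h$. It is met exactly when all $l$ sums equal $h$.

*Case III: $2\leqslant k<\nu$.* Use $lk$ components of reliability $\frac12$, and $N$ *weak* components of reliabilities $\varepsilon a_j$.

We have $c_0=2^{-lk}$ if $l$ modules receive $k$ components of reliability $\frac12$ each, and $c_0=0$ otherwise. Assume the former, and call these modules *active*. Each has $n-k\geqslant N$ further positions.

Let $B_i$ be the second elementary symmetric function of the $a_j$ placed in module $i$. Conditioning on the number of operative components of reliability $\frac12$ shows that an active module has reliability

$$2^{-k}\Big[1+k(\varepsilon A_i-\varepsilon^2B_i)+\binom k2\varepsilon^2B_i\Big]+O(\varepsilon^3).$$

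The other modules have reliability $O(\varepsilon^2)$, because $k\geqslant2$. Hence $c_1=2^{-lk}k\sum_{i\text{ active}}A_i$, which is largest exactly when all the weak components lie in active modules.

In that case the other modules have reliability 0, and

$$2^{lk}c_2=k^2\sum_{i<i'}A_iA_{i'}+\Big(\binom k2-k\Big)\sum_iB_i=\text{const}-\frac{k(k+3)}4\sum_iA_i^2.$$

The target is $(2^{-lk},\,2^{-lk}klh,\,c_2^*)$, where $c_2^*$ is the value at $A_i=h$. It is met exactly when all $l$ sums equal $h$. □

For $D_n$ and $H_n$ we use four modules and the performance function

$$J_4(s)=(s_1\vee s_2)\wedge(s_3\vee s_4).$$

LEMMA 6.2. *The single-type problem with performance function $J_4$ is NP-hard when the four modules are copies of $D_n$, and also when they are copies of $H_n$.*

*Proof.* Take an instance of Partition with $N\geqslant10$, and let $n=N$.

*The components.* Choose positive integers $b_1<\dots<b_{2N}$ such that the sums $b_i+b_j$, for $i\leqslant j$, are distinct. A greedy choice gives $b_{2N}=O(N^3)$. Let $B=2b_{2N}+1$.

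Each component has a *base*, an *offset* and a *deviation* $d$.

- For $i\leqslant N$ there are three *low* components with base $b_i$, offsets $0,1,4$, and respective deviations $0,-a_i,a_i$.
- For $i\leqslant N$ there are three *high* components with base $B-b_i$, offsets $0,1,4$, and respective deviations $0,a_i,-a_i$.
- For $N<i\leqslant2N$ there are two *fillers*, a low one with base $b_i$ and a high one with base $B-b_i$. Both have offset 0 and deviation 0.

The *level* $\lambda$ of a component is ten times its base plus its offset. Its failure probability is $\varepsilon^{5\lambda}(1+\varepsilon d)$, a polynomial of degree $O(N^3)$. There are $8N$ components, and their levels sum to $N(40B+10)$.

*The leading order.* Let $\mu_m$ be the least level sum of a cut of module $m$. Then $1-R$ has order $5\min\{\mu_1+\mu_2,\mu_3+\mu_4\}$ in $\varepsilon$, with a positive leading coefficient.

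The $N$ *pairs* $\{x_i,y_i\}$ of a module are disjoint cuts that cover it. Hence $\sum_m\mu_m\leqslant40B+10$, and the order is at most $5(20B+5)$. Equality requires that

$$\mu_1+\mu_2=\mu_3+\mu_4=20B+5,\quad\text{and every pair of module $m$ has level sum }\mu_m. \tag{6.1}$$

Assume (6.1). A sum of two offsets is less than 10. So the pairs of module $m$ have a common base sum and a common offset sum $o_m\in\{0,1,2,4,5,8\}$.

A number other than $B$ has at most one representation in each of the forms $b_i+b_j$, $B+b_i-b_j$ and $2B-b_i-b_j$, up to the order of the two bases. It is therefore the base sum of at most $9<N$ disjoint pairs. Thus every base sum is $B$, and every pair consists of a low and a high component with the same index $i$.

Now $o_1+o_2=o_3+o_4=5$. So each of $\{o_1,o_2\}$ and $\{o_3,o_4\}$ is $\{0,5\}$ or $\{1,4\}$. Because of the fillers, at least one of them is $\{0,5\}$.

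*The next coefficients.* If some module has a cut of level sum $\mu_m$ other than its pairs, the leading coefficient of $1-R$ exceeds $2N^2$. Suppose that no module does. Let $S_m$ be the sum of the deviations in module $m$. Let $\Pi$ be the sum, over all $4N$ pairs, of the product of the two deviations. Since $\sum_mS_m=0$,

$$1-R=\varepsilon^{5(20B+5)}\big[2N^2+\kappa\varepsilon^2+O(\varepsilon^3)\big],\qquad \kappa=N\Pi+S_1S_2+S_3S_4.$$

Describe a pair by its low and high offsets. There are two cases.

Suppose first that both offset sets are $\{0,5\}$. Then every index $i\leqslant N$ contributes the pairs $(0,0),(1,4),(4,1)$. The modules with $o_m=0$ have $S_m=0$, and so $\kappa=2N\sum_ia_i^2$.

Otherwise the fillers occupy the only module with $o_m=0$. Every index $i\leqslant N$ then contributes either $(0,1),(4,0),(1,4)$ or $(1,0),(0,4),(4,1)$. Put $\xi_i=1$ for the first choice and $\xi_i=-1$ for the second. Either choice adds $a_i^2$ to $\Pi$. The modules with offset sums 1 and 4 both have $S_m=\sum_ia_i\xi_i$. Hence

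$$\kappa=N\sum_ia_i^2+\Big(\sum_ia_i\xi_i\Big)^2.$$

Every sign vector can be realized with no additional cuts of level sum $\mu_m$. For $H_N$, place the low components of each module on $x_1,\dots,x_N$ in strictly decreasing order of level. Then $\{x_i,y_j\}$ has level sum greater than $\mu_m$ whenever $i<j$.

The target that corresponds to $\kappa=N\sum_ia_i^2$ is therefore met exactly when the Partition instance is solvable. □

A structure is *series–parallel* if it is constant, or if its relevant positions can be combined into it by series and parallel connections, each position being used once.

THEOREM 6.3. *Let $\mathcal M$ be a minor-closed class that contains none of the families $\{C_n^r\}$ in full. This holds, in particular, if all its members are series–parallel.*

(i) *If the series number is bounded on $\mathcal M$, the single-type problem is polynomial for every fixed $J$.*

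(ii) *Otherwise the single-type problem is NP-hard for $J=s_1\wedge s_2$ or for $J=J_4$.*

*Proof.* Part (i) follows from Corollary 2.2.

For (ii), Theorem 4.2 shows that $\mathcal M$ contains $\{P_n\}$, $\{K_n\}$, $\{D_n\}$ or $\{H_n\}$. For the first two families apply Theorem 6.1 with $l=m=2$, and with $k=1$ or $k=n-1$. For the last two apply Lemma 6.2.

It remains to justify the claim about series–parallel structures. Induction on the connections shows that in such a structure every minimal path shares exactly one position with every minimal cut. In $C_n^r$ with $n\geqslant3$, the complement of a column is a minimal path that contains an entire minimal cut. So $C_n^r$ is not series–parallel. □

## 7. Discussion and Extensions

The assumption on $J$ in Theorem 5.4 excludes only the constant functions and the parallel connections of some of the modules. It cannot be dropped. If $J$ is parallel and all modules are parallel, then all assemblies are equally reliable, although the series number is unbounded. We do not know the complete list of tractable classes for parallel $J$.

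Some closure assumption on $\mathcal M$ is needed as well. The algorithm of Corollary 2.2 remains polynomial on a class whose series number grows sufficiently slowly with the module size. Such classes are obtained by padding structures with long series blocks. Minor-closure rules out this padding.

Prescribed module sizes are a special case of the bounded sizes of [11]. Our hardness results therefore carry over to any extension of the model that permits such bounds. They concern exact optimization, and they make no claim about approximation.

Finally, Theorem 6.3 leaves open the single-type problem for the families $\{C_n^r\}$. By Theorem 4.2, these families are the only obstacle to extending that theorem to all minor-closed classes, if other fixed performance functions are allowed in its part (ii).
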